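# Nearest Neighbor Clustering: Sharp Error Bounds and the Exact Range of Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common way to cluster a sample is to minimize an empirical quality function over a restricted class of partitions. If the logarithm of the shattering coefficient of the class is $V$, uniform convergence bounds the statistical error by $\sqrt{V/n}$. We show that for all standard clustering objectives the price of the class is only $V/n$. The excess of the empirical minimizer over the best measurable partition is at most a constant times the sum of the approximation error, $V/n$ and $n^{-1/2}$. A lower bound on cluster sizes can be imposed, at the cost of one extra term when the distribution has atoms. No margin, convexity or uniqueness assumption is made. For nearest neighbor clustering with $m$ seeds the remainder is $m/n+n^{-1/2}$, and both terms are necessary. We also prove that this algorithm is strongly consistent on every separable metric space, with the condition $m^2\log n/n\to0$ of Bubeck and von Luxburg replaced by $m/n\to0$. The latter condition cannot be weakened.

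**Keywords:** clustering, oracle inequalities, strong consistency, nearest neighbors

## 1. Introduction

Many clustering methods are defined by a quality function $Q$ on the partitions of a data space. Since $Q$ depends on an unknown distribution, one minimizes an estimate $Q_n$ computed from $n$ sample points. The outcome should then be judged by how far its true quality is from the best possible value.

Bubeck and von Luxburg (2009), abbreviated BvL below, studied this question for general objective functions. They proposed to minimize $Q_n$ over a small class of partitions. Their nearest neighbor clustering algorithm (NNC) uses the partitions that are constant on the Voronoi cells of $m$ sample points. For the usual objectives on $\mathbb R^d$ they proved convergence in probability when $m\to\infty$ and $m^2\log n/n\to0$, with an estimation error of order $m\sqrt{\log n/n}$. Almost sure convergence was left open, and so was $K$-means with unbounded data.

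A more careful count of the candidate partitions lowers the estimation error to $\sqrt{m/n}$. No argument based on the uniform deviation of $Q_n$ from $Q$ can do better, because this deviation can be that large. In supervised classification with noisy labels, the error of the empirical minimizer can also be that large, even when the class contains the Bayes rule.

Clustering behaves differently. In a nearly optimal partition, most points already carry a label that is nearly the cheapest one for them, since otherwise a small relabeling would improve the partition. The cost of the cheapest label can be estimated at rate $n^{-1/2}$ for all partitions at once. The size of the class therefore matters only for the small difference between the actual and the cheapest cost. This turns $\sqrt{m/n}$ into $m/n$.

Section 2 states this result for arbitrary function classes. Section 3 treats NNC: strong consistency, rates and lower bounds. Section 4 applies the results to the objectives considered by BvL and determines exactly which sequences $m$ give universal consistency. Sections 5 and 6 discuss related work and limitations. All proofs are in the appendix.

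## 2. General Results for Clustering Optimization Schemes

Let $\mathcal X$ be a separable metric space with a Borel probability measure $P$. Let $X_1,X_2,\dots$ be i.i.d. with law $P$, and let $P_n$ be the empirical measure. We write $P\varphi$ for $\int\varphi\,dP$. The set of Borel clusterings $f:\mathcal X\to\{1,\dots,K\}$ is $\mathcal H$, and

$$f_k:=\mathbb 1_{f=k},\qquad d(f,g):=P(f\ne g),\qquad Z_i^f:=(X_i,f(X_i)).$$

The shattering coefficient $s(\mathcal G,n)$ is the largest number of labelings that $\mathcal G\subset\mathcal H$ induces on $n$ points. As usual, suprema and infima of random quantities are assumed measurable.

We are given a quality function $Q$ and a size function $\Phi$ on $\mathcal H$. Typically $\Phi(f)$ is the volume of the smallest cluster. Their estimators $Q_n(f)$ and $\Phi_n(f)$ are functions of $Z_1^f,\dots,Z_n^f$. For a threshold $a$ put

$$\mathcal F:=\{f\in\mathcal H:\Phi(f)>a\},\qquad Q^*:=\inf_{\mathcal F}Q,\qquad \Delta(f):=Q(f)-Q^*.$$

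We assume that $Q^*$ is finite, but not that it is attained. Given a class $\mathcal G_n\subset\mathcal H$ and a threshold $a_n=a+\gamma_n$ with $\gamma_n>0$, put

$$\mathcal F_n:=\{f\in\mathcal G_n:\Phi_n(f)>a_n\},\qquad f_n\in\operatorname*{argmin}_{\mathcal F_n}Q_n,\qquad A_n:=\inf_{\mathcal F_n}\Delta .$$

Thus $A_n$ is the approximation error. In the *unconstrained case* we take $\mathcal F=\mathcal H$, $\mathcal F_n=\mathcal G_n$ and $\gamma_n=\infty$, and all statements about $\Phi$ and $a_n$ are omitted.

### 2.1 An Inconsistency Example

Theorem 1 of BvL asserts consistency for an arbitrary estimator $Q_n$ under three conditions. The product of the shattering coefficient and $\sup_f\Pr(|Q_n(f)-Q(f)|>\varepsilon)$ must tend to zero, the candidate class must approximate the target class, and $Q$ must be uniformly continuous. In this generality some further assumption on $Q_n$ is needed.

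**Example 1.** Let $P$ be uniform on $[0,1]$ and $K=2$. Let $f^y$ give label 1 to the point $y$ and label 2 to all other points. As both candidate and target class take the functions $f^y$, $y\in[0,1]$, together with the constant 1. Put $Q(f)=1+Pf_2$. Let $Q_n(f)=0$ if exactly one sample point has label 1, and $Q_n(f)=1+P_nf_2$ otherwise.

For $n\ge2$, each fixed $f$ in the class satisfies $Q_n(f)=Q(f)$ almost surely, so all three conditions hold. But every empirical minimizer is some $f^{X_i}$ and has quality 2, while the optimum is 1.

The step that fails is the union bound in Lemma 9 of BvL, which applies probabilities for fixed functions to functions chosen from the sample. Their consistency theorems for concrete objectives remain true, and Section 4 strengthens them.

### 2.2 Main Result

We call an objective **smooth** if it has the following form. There is a symmetric Borel kernel $h:(\mathcal X\times\{1,\dots,K\})^r\to\mathbb R^p$ with $\|h\|\le B$. It defines

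$$T(f):=\mathbb E\,h(Z_1^f,\dots,Z_r^f),\qquad U_n(f):=\binom nr^{-1}\sum_{i_1<\dots<i_r}h(Z^f_{i_1},\dots,Z^f_{i_r}).$$

There is an estimator $T_n$ with $\|T_n-U_n\|\le B/n$ on every labeled sample. Finally,

$$Q=\Psi(T),\qquad Q_n=\Psi(T_n),\qquad \Phi=\min_{j\in J}T^j,\qquad \Phi_n=\min_{j\in J}T_n^j .$$

Here $J$ is a set of coordinates, empty in the unconstrained case, and $\Psi:\mathbb R^p\to\mathbb R$ has a $B$-Lipschitz gradient with $\|\nabla\Psi(0)\|\le B$.

Only $\Psi$ has to be differentiable. The kernel need not be continuous, $Q$ need not be an expectation, and $Q_n$ may be biased. Section 4 shows that the definition covers every objective treated by BvL.

**Theorem 1 (Error of a clustering optimization scheme).** *For a smooth objective there is a constant $C_0=C_0(K,r,p,B)$ with the following property. Let $n\ge r$ and $0\le m\le n$. Let $\mathcal G_n$ depend on the sample only through $X_1,\dots,X_m$, and let $V_n$ be a deterministic upper bound on $m+\log s(\mathcal G_n,2n)$. Put $\nu=0$ if $P$ has no atoms or the problem is unconstrained, and $\nu=1/\gamma_n$ otherwise. For $t\ge1$ and $0<\eta\le1/2$ put*

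$$\varepsilon:=\frac{V_n+t}{n},\qquad R:=\frac\varepsilon\eta+\sqrt{\frac{t+\nu}{n}} .$$

*If $\gamma_n\ge C_0\sqrt\varepsilon/\eta$, then with probability at least $1-e^{-t}$:*

*(a) $|\Phi_n-\Phi|\le\gamma_n/4$ on $\mathcal G_n$, and hence $\mathcal F_n\subset\mathcal F$;*

*(b) $|Q_n(f)-Q(f)|\le\eta\,\Delta(f)+C_0R$ for all $f\in\mathcal F_n$;*

*(c) every empirical minimizer satisfies*

$$Q(f_n)-Q^*\le(1+4\eta)A_n+4C_0R .$$

For $\nu=0$ and fixed $t$ and $\eta$, the conclusion reads

$$Q(f_n)-Q^*\lesssim A_n+\frac{V_n}{n}+\frac1{\sqrt n}.$$

So a class with $e^{\sqrt n}$ members has a remainder of the same order as a class with two members. The constant depends neither on $P$ nor on the space. Since (b) is uniform, (c) also holds for minimization over any data-dependent subset of $\mathcal F_n$, with $A_n$ computed over that subset.

## 3. Nearest Neighbor Clustering—General Theory

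### 3.1 The Algorithm

We recall the algorithm of BvL. The seeds are $X_1,\dots,X_m$, where $m=m(n)\le n$. Each point of $\mathcal X$ belongs to the cell of its nearest seed, with ties resolved in favor of the smallest index. From now on $\mathcal G_n$ is the class of clusterings that are constant on each cell, and NNC returns $f_n$. Since $|\mathcal G_n|\le K^m$, Theorem 1 applies with

$$V_n=m(1+\log K).$$

### 3.2 Strong Consistency (General Statement)

Consistency requires less than smoothness. We call an estimator $Q_n$ of $Q$ **stable** if for every $\varepsilon>0$ the following two properties hold.

- There is $\delta>0$ such that, for large $n$, replacing at most $\delta n$ labeled sample points changes $Q_n$ by at most $\varepsilon$.
- $\sup_{f\in\mathcal H}\Pr(|Q_n(f)-Q(f)|>\varepsilon)\to0$.

The first property excludes Example 1. The second involves no rate and no shattering coefficient.

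**Theorem 2 (Strong consistency of NNC).** *Assume that*

1. *$Q$ and $\Phi$ are continuous with respect to $d$, and $Q_n$ and $\Phi_n$ are stable;*
2. *$m\to\infty$ and $m/n\to0$;*
3. *$a_n\to a$, and almost surely $\max_{\mathcal G_n}(\Phi_n-\Phi)\le\gamma_n$ for all large $n$.*

*Then, almost surely, $\mathcal F_n$ is a nonempty subset of $\mathcal F$ for large $n$, and $Q(f_n)\to Q^*$ for every choice of minimizers.*

*For a smooth objective, Condition 1 holds for every $P$. Conditions 2 and 3 then follow from*

$$m\to\infty,\qquad \gamma_n\to0,\qquad \frac{m+\log n}{n\gamma_n^2}\to0. \tag{1}$$

*In the unconstrained smooth case, Condition 2 alone suffices.*

In place of the last limit in (1), BvL require $m^2\log n/(n\gamma_n^2)\to0$. They compare $f_n$ with almost everywhere continuous clusterings. These are $d$-dense in $\mathcal H$, so their optimal value is also $Q^*$.

### 3.3 Rates of Convergence and Lower Bounds

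A rate for $A_n$ requires some regularity of an optimal clustering $f^*$. Let $\mu(x)$ be the mass of the largest open ball centered at $x$ on which $f^*$ is constant, with $\mu(x)=0$ if there is none.

**Theorem 3 (Convergence rate of NNC).** *Let the objective be smooth and $m\to\infty$. In the constrained case assume that $P$ has no atoms, $\gamma_n\to0$ and $m/(n\gamma_n^2)\to0$. Suppose that $Q^*$ is attained at $f^*\in\mathcal F$, and that there are $L,\beta>0$ with $P(\mu\le u)\le Lu^\beta$ for all $u>0$. Then*

$$Q(f_n)-Q^*=O_{\Pr}\Big(m^{-\beta}+\frac mn+\frac1{\sqrt n}\Big).$$

For example, $\beta=1/d$ for polyhedral clusters in a $d$-dimensional cube with a density bounded above and below. Any $\beta$ is allowed if $\mathcal X=\operatorname{supp}P$ is compact and the clusters are at positive distance. Balancing $m^{-\beta}$ against the three available bounds gives the following rates, ignoring logarithms in the first row.

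| Analysis | Statistical term | Resulting rate |
|---|---|---|
| BvL | $m\sqrt{\log n/n}$ | $n^{-\beta/(2+2\beta)}$ |
| Best uniform deviation bound | $\sqrt{m/n}$ | $n^{-\beta/(1+2\beta)}$ |
| Theorem 3 | $m/n+n^{-1/2}$ | $n^{-\min\{\beta/(1+\beta),\,1/2\}}$ |

Neither term of the new remainder can be reduced, however ties between minimizers are broken.

**Theorem 4 (Lower bounds for NNC).** *Let $K=2$ and $m\to\infty$. There is an absolute constant $c>0$ such that, in each case below and for all large $n$, some distribution gives the stated event probability at least $c$.*

*(a) For a fixed unconstrained smooth objective on $\mathbb R^2$, and $m\ge\sqrt n$: we have $A_n\le1/n$, and every minimizer has $\Delta(f_n)\ge cm/n$.*

*(b) For the $K$-means objective on $\{-1,0,1\}$, with $a=1/10$ and $a_n\le1/5$: we have $A_n=0$, and every minimizer has $\Delta(f_n)\ge c/\sqrt n$.*

The restriction $m\ge\sqrt n$ in (a) is exactly the range in which $m/n$ is the larger term.

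## 4. Nearest Neighbor Clustering with the Standard Objective Functions

Throughout this section $a>0$, and $X,X'$ are independent with law $P$.

### 4.1 NNC Using the K-means Objective

Let $\mathcal X$ be a subset of a separable Hilbert space and $\Phi(f)=\min_kPf_k$. The within-cluster sum of squares can be written as

$$\mathrm{WSS}(f)=\sum_{k=1}^K\frac{W_k(f)}{2Pf_k},\qquad W_k(f):=\mathbb E\,f_k(X)f_k(X')\|X-X'\|^2 .$$

The estimators are obtained by replacing $P$ with $P_n$.

**Theorem 5 (NNC(WSS)).** *If $\mathbb E\|X\|^2<\infty$ and (1) holds, then NNC is strongly consistent. If $\mathcal X$ is bounded, Theorems 1 and 3 apply, with $C_0$ depending only on $K$, $a$ and the diameter of $\mathcal X$.*

The moment condition is minimal, since without it every clustering has infinite cost.

### 4.2 NNC Using Graph Cuts and Similarity Ratios

Let $s\ge0$ be a bounded symmetric measurable similarity function, and put

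$$\mathrm{vol}(f_k)=\mathbb Ef_k(X)s(X,X'),\qquad \mathrm{WS}(f_k)=\mathbb Ef_k(X)f_k(X')s(X,X'),$$

and $\mathrm{cut}(f_k)=\mathrm{vol}(f_k)-\mathrm{WS}(f_k)$.

The objectives Ncut, RatioCut and BWR have the form $\sum_k\mathrm{cut}(f_k)/v_k$, with $v_k$ equal to $\mathrm{vol}(f_k)$, $Pf_k$ and $\mathrm{WS}(f_k)$, respectively. For these we take $\Phi=\min_kv_k$. For the objective $\sum_k\mathrm{cut}(f_k)$ we take $\Phi=\min_k\mathrm{vol}(f_k)$. Expectations are estimated by sample averages, with or without diagonal terms.

**Theorem 6 (NNC(cut), NNC(Ncut), NNC(RatioCut), NNC(BWR)).** *Under (1), NNC with any of these objectives is strongly consistent for every $P$. Theorems 1 and 3 apply, with $C_0$ depending only on $K$, $a$ and $\sup s$.*

### 4.3 NNC Using Modularity

With $\deg(x)=\mathbb E\,s(x,X)$, the modularity objective of BvL is

$$\mathrm{Mod}(f)=\mathbb E\,\mathbb 1_{f(X)=f(X')}\big(\deg(X)\deg(X')-s(X,X')\big).$$

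Its estimator averages over pairs $i\neq j$ and replaces $\deg(X_i)$ by $(n-1)^{-1}\sum_{l\ne i}s(X_i,X_l)$. There is no size constraint.

**Theorem 7 (Exact range of consistency for NNC(Mod)).** *Theorems 1 and 3 apply to modularity. Moreover, the following are equivalent for a sequence $m(n)\le n$.*

1. *$m\to\infty$ and $m/n\to0$.*
2. *NNC(Mod) is strongly consistent for every separable metric space, every $P$, every $K$, every bounded $s$ and every choice of minimizers.*
3. *NNC(Mod) is weakly consistent for every choice of minimizers when $P$ is uniform on $[0,1]$, $K=2$ and $s\equiv2$.*

Thus Condition 2 of Theorem 2 cannot be weakened. Even $m=\lceil\alpha n\rceil$, with an arbitrarily small $\alpha>0$, gives too many seeds.

## 5. Relation to Previous Work

### 5.1 Consistency Results

The framework, the algorithm and the list of objectives are those of BvL. For the global $K$-means minimizer, strong consistency under a second moment goes back to Pollard (1981).

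The closest relative of Theorem 2 is in supervised learning. Building on Hanneke et al. (2021), Györfi and Weiss (2021) proved that majority voting in $m$ random Voronoi cells is strongly consistent on separable metric spaces if $m\to\infty$ and $m/n\to0$. We share with them the idea of conditioning on the seeds, and Lemma 11 is a version of their approximation argument.

### 5.2 Rates for Empirical Minimizers

For $K$-means, see Bartlett et al. (1998) and Biau et al. (2008). Theorem 4(b) is a small instance of the standard construction with nearly tied optima used in that literature.

Clémençon (2014) treats pairwise objectives over general classes. His bounds have the usual square-root dependence on complexity, and improve under additional low-noise assumptions. Joly and Lugosi (2016) obtain related results for heavy tails. Li and Liu (2021) state bounds of order $K^2/n$ in a framework with covering number assumptions. In our setting, Theorem 4(b) excludes any distribution-free remainder below $n^{-1/2}$.

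Theorem 1 differs from these results in comparing $f_n$ with the best of all measurable partitions. This comparison is what lets us prove a variance bound rather than assume one. For a fixed class and no constraint, optimizing $\eta$ gives

$$\Delta(f_n)-A_n\lesssim\sqrt{A_nV_n/n}+V_n/n+n^{-1/2}.$$

Hence, for $1\ll V_n\ll n$, an estimation error of order $\sqrt{V_n/n}$ requires an approximation error bounded away from zero.

Two ideas in the proof have clear precedents. The use of the Hoeffding decomposition to obtain fast rates is due to Clémençon et al. (2008). Lemma 8 is an analogue, for partitions, of the bound on the gradient of a smooth function by its suboptimality, which underlies the optimistic rates of Srebro et al. (2010).

### 5.3 Subsampling for Cut Problems

Bender and Krauthgamer (2026), Bei and Wu (2026) and He (2026) showed that $n$ sampled vertices determine the normalized Max-Cut value of a dense graph to within $O(n^{-1/2})$. The first two papers control pointwise optimal linear costs by symmetrization and contraction. Lemma 9 uses the same device, which appears for $K$-means in Biau et al. (2008).

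These results concern the optimal value, and in the case of Bender and Krauthgamer also a cut reconstructed by linear programming from further queries. They do not bound the true quality of an empirical minimizer over a prescribed class. By Theorem 4(a), that quality can be much worse than $n^{-1/2}$.

## 6. Discussion

Large function classes do overfit in clustering, but by less than uniform convergence suggests. For NNC the remainder is of order $n^{-1/2}$ up to $m=\sqrt n$ seeds and of order $m/n$ beyond that. Universal consistency is lost when $m/n$ stops tending to zero.

Our lower bounds concern NNC and are not minimax bounds over all algorithms. Particular objectives may tolerate more seeds, and the counterexample in Theorem 7 uses an unfavorable choice among exact minimizers. We have not optimized the dependence on $K$, and we do not know whether the term $\nu$ is needed. Finally, exhaustive search takes $K^m$ evaluations of $Q_n$, which is polynomial in $n$ only for $m=O(\log n)$.

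## Appendix A. All Proofs

The letter $C$ denotes constants that depend only on $K,r,p,B$. The constant $C_0$ is chosen after all of them.

### A.1 Standard Inequalities

Consider $N$ i.i.d. points with empirical measure $P_N$, and let $u\ge1$.

**(I1)** (McDiarmid, 1989.) If changing one point changes $Y$ by at most $b$, then each of $\Pr(\pm(Y-\mathbb EY)\ge x)$ is at most $\exp(-2x^2/(Nb^2))$.

**(I2)** (Bernstein's inequality.) If $|\varphi|\le C$, then with probability at least $1-e^{-u}$,

$$|(P_N-P)\varphi|\le C\big(\sqrt{uP\varphi^2/N}+u/N\big).$$

**(I3)** Let $N\ge r$ and $h_f(x)=\mathbb Eh((x,f(x)),Z_2^f,\dots,Z_r^f)$. For fixed $f$, with probability at least $1-e^{-u}$,

$$\|U_N(f)-T(f)\|\le C\sqrt{u/N},\qquad \|U_N(f)-T(f)-r(P_N-P)h_f\|\le Cu/N .$$

This is trivial for $u>N$. Otherwise, apply Proposition 2.3(d) of Arcones and Giné (1993) to each coordinate of each term of the Hoeffding decomposition. It states that a completely degenerate U-statistic $U$ of order $j$, with kernel bounded by 1, satisfies $\Pr(N^{j/2}|U|>x)\le c_1\exp(-c_2x^{2/j})$, where $c_1,c_2>0$ depend only on $j$. The term of order $j$ is therefore at most $C(u/N)^{j/2}$.

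**(I4)** Let $\mathcal S$ be a class of sets and $\zeta=4(\log s(\mathcal S,2N)+\log(4/\delta))/N$. With probability at least $1-2\delta$, all $S\in\mathcal S$ satisfy

$$P(S)\le2P_N(S)+\zeta,\qquad P_N(S)\le2P(S)+\zeta.$$

This follows from the relative deviation bounds of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1).

### A.2 The Cost of Relabeling

Fix a smooth objective. Define the marginal cost of label $k$ at $x$, the cheapest cost and the regret by

$$c_{f,k}(x):=r\big\langle\nabla\Psi(T(f)),\ \mathbb Eh((x,k),Z_2^f,\dots,Z_r^f)\big\rangle,$$

$$c_f(x):=\min_kc_{f,k}(x),\qquad \ell_f(x):=c_{f,f(x)}(x)-c_f(x)\ge0 .$$

These functions are bounded by $C$. Clearly

$$\|T(f)-T(g)\|\le2Br\,d(f,g),\qquad |Q(f)-Q(g)|\le C\,d(f,g). \tag{2}$$

Let $P^f$ be the law of $Z_1^f$. The signed measure $\sigma=P^g-P^f$ has total variation norm at most $2d(f,g)$. Expanding $(P^f+\sigma)^{\otimes r}$ gives

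$$\Big\|T(g)-T(f)-r\int h\,d\big(\sigma\otimes(P^f)^{\otimes(r-1)}\big)\Big\|\le C\,d(f,g)^2 .$$

Now let $f^S$ be obtained from $f$ by giving each point of a Borel set $S$ its cheapest label, the first one in case of ties. The last display and Taylor's formula for $\Psi$ give a constant $\kappa=\kappa(K,r,p,B)>0$ such that

$$Q(f^S)\le Q(f)-P(\ell_f\mathbb 1_S)+\kappa P(S)^2 . \tag{3}$$

The next lemma is the central step. It bounds the second moment of the regret by the excess quality, except on certain atoms. Write $\pi(x)=P(\{x\})$.

**Lemma 8.** *Let $0<b\le\infty$, and suppose that every $g$ with $d(f,g)\le b$ belongs to $\mathcal F$. Put*

$$D_f:=\{x:\ \ell_f(x)>2\kappa\pi(x),\ \pi(x)\le b/2\}.$$

*Then $P(\ell_f^2\mathbb 1_{D_f})\le C\big(\Delta(f)+\Delta(f)^2/b^2\big)$.*

**Proof.** Write $\Delta=\Delta(f)$. If $P(S)\le b$ then $f^S\in\mathcal F$, so (3) gives

$$P(\ell_f\mathbb 1_S)-\kappa P(S)^2\le\Delta . \tag{4}$$

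Take any $\lambda>\max\{\sqrt{8\kappa\Delta},\,4\Delta/b\}$, and put

$$u=\min\{\lambda/(4\kappa),\,b/2\},\qquad \Lambda=\{x\in D_f:\ell_f(x)>\lambda\}.$$

Then $u\lambda/2>\Delta$. We claim that $P(\Lambda)<u$. Suppose that $P(\Lambda)\ge u$.

If some $x\in\Lambda$ has $\pi(x)\ge u$, take $S=\{x\}$. By the definition of $D_f$, we have $P(S)\le b$, and the left side of (4) is at least $\pi(x)\ell_f(x)/2\ge u\lambda/2$. This is a contradiction.

Otherwise $\Lambda$ splits into countably many Borel sets of mass less than $u$, because the atoms of a Borel measure on a separable metric space are points. A union of some of these sets has $u\le P(S)\le2u\le b$. The left side of (4) is then at least $P(S)(\lambda-2\kappa u)\ge u\lambda/2$, again a contradiction.

The claim allows us to take $S=\Lambda$ in (4). Since

$$\kappa P(\Lambda)^2\le\lambda P(\Lambda)/4\le P(\ell_f\mathbb 1_\Lambda)/4,$$

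we obtain $P(\ell_f\mathbb 1_\Lambda)\le4\Delta/3$. Hence $P(\ell_f^2\mathbb 1_{D_f})\le\lambda^2+C\Delta$. Let $\lambda$ decrease to its lower bound. ∎

The cheapest cost can be estimated at a rate that does not depend on the class.

**Lemma 9.** *For every finite $\mathcal N\subset\mathcal H$,*

$$\mathbb E\max_{f\in\mathcal N}|(P_N-P)c_f|\le C/\sqrt N.$$

**Proof.** Let $\xi_i$ be independent random signs. For a function class $\mathcal A$ put

$$\mathcal R(\mathcal A)=\mathbb E\sup_{\varphi\in\mathcal A}\Big|\frac1N\sum_i\xi_i\varphi(X_i)\Big|.$$

For every $f$ and $k$,

$$\Big|\sum_i\xi_ic_{f,k}(X_i)\Big|\le C\sum_{k_2,\dots,k_r}\int\Big\|\sum_i\xi_ih\big((X_i,k),(y_2,k_2),\dots,(y_r,k_r)\big)\Big\|\,dP^{\otimes(r-1)}(y).$$

The right side does not involve $f$. By the Cauchy–Schwarz inequality its expectation is at most $C\sqrt N$. So $\mathcal R(\{c_{f,k}:f\in\mathcal N\})\le C/\sqrt N$ for each $k$.

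By the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), composition with a 1-Lipschitz function vanishing at zero at most doubles $\mathcal R$. Using $\min(x,y)=(x+y-|x-y|)/2$ a total of $K-1$ times gives $\mathcal R(\{c_f:f\in\mathcal N\})\le C/\sqrt N$. By symmetrization, the expectation in the lemma is at most twice this quantity. ∎

### A.3 Proof of Theorem 1

If $\varepsilon>1/(2r)$, then (a) and (b) hold for large $C_0$ because $\|T_n-T\|\le3B$. In proving them we may therefore assume $\varepsilon\le1/(2r)$. Then $N:=n-m\ge n/2\ge r$.

Condition on $X_1,\dots,X_m$, so that $\mathcal G_n$ is fixed. Let $P_N$ and $U_N$ be computed from the other $N$ points. At most a fraction $rm/n$ of the $r$-subsets of indices meets $\{1,\dots,m\}$. Hence $\|T_n(f)-U_N(f)\|\le C\varepsilon$ for all $f$.

We will use five events, each of conditional probability at least $1-e^{-t}/5$.

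*Reduction to a finite class.* The sets $\{f\ne g\}$ with $f,g\in\mathcal G_n$ have shattering coefficient at most $e^{2V_n}$ on $2N$ points. By (I4) with $\delta=1/4$, there exist $N$ points such that any two members of $\mathcal G_n$ agreeing on them are at distance at most $C\varepsilon$. Fix such points, and choose one member of $\mathcal G_n$ for each labeling that occurs on them. This gives a nonrandom class $\mathcal N\subset\mathcal G_n$ with $|\mathcal N|\le e^{V_n}$. Every $f\in\mathcal G_n$ has a representative $f^\circ\in\mathcal N$ with $d(f,f^\circ)\le C\varepsilon$.

The first event, given by (I4), is that $P_N(f\ne f^\circ)\le C\varepsilon$ for all $f\in\mathcal G_n$. Since $\|U_N(f)-U_N(g)\|\le2Br\,P_N(f\ne g)$, it implies

$$\|T_n(f)-U_N(f^\circ)\|+\|T(f)-T(f^\circ)\|\le C\varepsilon\qquad\text{for all }f\in\mathcal G_n. \tag{5}$$

*Linearization.* The second event is that (I3) holds for every member of $\mathcal N$, with $u=V_n+t+\log5$. Together with (5), it gives $\|T_n-T\|\le C\sqrt\varepsilon$ on $\mathcal G_n$. This proves (a) for large $C_0$.

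By (a) and (5), the representatives of members of $\mathcal F_n$ lie in the nonrandom class

$$\mathcal N':=\{g\in\mathcal N:\Phi(g)\ge a+\gamma_n/2\}.$$

In the unconstrained case put $\mathcal N'=\mathcal N$. We have $r\langle\nabla\Psi(T(g)),h_g\rangle=c_g+\ell_g$. So Taylor's formula, (I3) and (5) give, for $f\in\mathcal F_n$ and $g=f^\circ$,

$$|Q_n(f)-Q(f)|\le|(P_N-P)(c_g+\ell_g)|+C\varepsilon . \tag{6}$$

Put $b=\gamma_n/(8Br)$. By (2), Lemma 8 applies to every $g\in\mathcal N'$. We split

$$c_g+\ell_g=c_g+\ell_g\mathbb 1_{D_g}+\ell_g\mathbb 1_{D_g^c}.$$

*The cheapest cost.* Lemma 9 and (I1) give the third event:

$$\max_{g\in\mathcal N}|(P_N-P)c_g|\le C\sqrt{t/n}. \tag{7}$$

*The regret on $D_g$.* Lemma 8, (I2) and a union bound give the fourth event. On it, every $g\in\mathcal N'$ satisfies

$$|(P_N-P)(\ell_g\mathbb 1_{D_g})|\le C\Big(\sqrt{\varepsilon\Delta(g)}+\frac{\sqrt\varepsilon}{\gamma_n}\Delta(g)+\varepsilon\Big)\le\eta\Delta(g)+\frac{C\varepsilon}\eta . \tag{8}$$

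In the last step we used the inequality of arithmetic and geometric means for the first term, and $\gamma_n\ge C_0\sqrt\varepsilon/\eta$ for the second.

*The remaining atoms.* For every $g$,

$$0\le\ell_g\mathbb 1_{D_g^c}\le w:=2\kappa\pi+C\,\mathbb 1_{\pi>b/2}.$$

The function $w$ vanishes off the atoms of $P$. Therefore

$$|(P_N-P)(\ell_g\mathbb 1_{D_g^c})|\le Y:=\sum_{x:\,\pi(x)>0}w(x)\,|P_N(\{x\})-\pi(x)| .$$

At most $C\nu$ atoms have mass above $b/2$. By the Cauchy–Schwarz inequality, the square roots of their masses sum to at most $C\sqrt\nu$. Also $\sum_x\pi(x)^{3/2}\le1$. Hence

$$\mathbb EY\le\sum_xw(x)\sqrt{\pi(x)/N}\le C(1+\sqrt\nu)/\sqrt N.$$

Changing one point changes $Y$ by at most $C/N$. So (I1) gives the fifth event:

$$Y\le C\sqrt{(t+\nu)/n}. \tag{9}$$

*Conclusion.* Insert (7), (8) and (9) into (6), and use $\Delta(f^\circ)\le\Delta(f)+C\varepsilon$. This proves (b).

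For any $f\in\mathcal F_n$, part (b) and $Q_n(f_n)\le Q_n(f)$ give

$$(1-\eta)\Delta(f_n)\le(1+\eta)\Delta(f)+2C_0R.$$

Since $\eta\le1/2$, this implies (c). ∎

### A.4 Proof of Theorem 2

**Lemma 10.** *If $Q_n$ is stable and $m/n\to0$, then $\max_{\mathcal G_n}|Q_n-Q|\to0$ almost surely.*

**Proof.** Fix $\varepsilon>0$, and take $\delta$ from the definition of stability. For a fixed $f$, let $E_f\subset\mathcal X^n$ be the set of samples on which $|Q_n(f)-Q(f)|\le\varepsilon$. For large $n$, uniformly in $f$, this set has probability at least $1/2$.

Let $Y_f$ be the Hamming distance from an i.i.d. sample to $E_f$. By (I1),

$$1/2\le\Pr(Y_f=0)\le\exp(-2(\mathbb EY_f)^2/n),$$

so $\mathbb EY_f\le\sqrt n$. By (I1) again, $\Pr(Y_f>\delta n/2)\le e^{-\delta^2n/8}$ for large $n$.

Apply this to the sample in which the seeds are replaced by fresh independent points. That sample is independent of $\mathcal G_n$, and it differs from the actual sample in at most $m\le\delta n/2$ places. Stability and a union bound give

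$$\Pr\Big(\max_{\mathcal G_n}|Q_n-Q|>2\varepsilon\Big)\le K^me^{-\delta^2n/8}.$$

The right side is summable, so the Borel–Cantelli lemma applies. ∎

**Lemma 11.** *If $m\to\infty$, then for every $f\in\mathcal H$ we have $\min_{g\in\mathcal G_n}d(f,g)\to0$ almost surely.*

**Proof.** Fix $\varepsilon>0$. By regularity of $P$, there are closed sets $F_k\subset\{f=k\}$ of total mass at least $1-\varepsilon$. Let $F_k'$ consist of the points of $F_k$ at distance more than $2\delta$ from all $F_l$ with $l\ne k$. For small $\delta>0$, the sets $F_k'$ have total mass at least $1-2\varepsilon$.

Let $S_m$ be the set of points within distance $\delta$ of a seed. Partition $\mathcal X$ into countably many Borel sets of diameter at most $\delta$. Almost surely, each one of positive mass eventually contains a seed. Hence $P(S_m)\to1$ almost surely.

Two points of $S_m$ in the same cell are at distance at most $2\delta$. So each cell meets $F_k'\cap S_m$ for at most one $k$. Give the cell that label if there is one, and label 1 otherwise. The resulting $g\in\mathcal G_n$ has $d(f,g)\le2\varepsilon+P(S_m^c)$. ∎

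We now prove the theorem. All limits below hold almost surely. Fix $f\in\mathcal F$, and take $g_n\in\mathcal G_n$ with $d(g_n,f)\to0$. By continuity and Lemma 10, $\Phi_n(g_n)\to\Phi(f)>a$. Thus $g_n\in\mathcal F_n$ for large $n$, and

$$Q(f_n)\le Q(g_n)+2\max_{\mathcal F_n}|Q_n-Q|\longrightarrow Q(f). \tag{10}$$

Letting $f$ run through a minimizing sequence gives $\limsup Q(f_n)\le Q^*$. By Condition 3, $\mathcal F_n\subset\mathcal F$ for large $n$, and then $Q(f_n)\ge Q^*$.

Now let the objective be smooth. Continuity follows from (2). Replacing $\delta n$ points changes $T_n$ by at most $2Br\delta+2B/n$, and together with (I3) this gives stability. Under (1), Theorem 1(a) applies for large $n$ with $t=2\log n$ and $\eta=1/2$. Condition 3 then follows from the Borel–Cantelli lemma. ∎

### A.5 Proof of Theorem 3

Let $g_n\in\mathcal G_n$ give the cell of $X_j$ the label $f^*(X_j)$. If some seed lies in the ball defining $\mu(x)$, then so does the nearest seed, and $g_n(x)=f^*(x)$. Hence

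$$\mathbb E\,d(g_n,f^*)\le Pe^{-m\mu}=\int_0^\infty me^{-mu}P(\mu\le u)\,du\le L\,\Gamma(1+\beta)\,m^{-\beta}.$$

Fix $t\ge1$ and $\eta=1/2$. Theorem 1 applies for large $n$. In the constrained case $\Phi(f^*)>a$ and $\gamma_n\to0$. So (2) and part (a) show that $g_n\in\mathcal F_n$ on the event of Theorem 1, apart from an event of probability $o(1)$. In that case $A_n\le Cd(g_n,f^*)$. Markov's inequality and part (c) finish the proof. ∎

### A.6 Proof of Theorem 4

**(a)** For $x=(x^1,x^2)$, let $u(x)=\operatorname{sign}(x^2)$ and $w(x)=x^1\mathbb 1_{0\le x^1\le1}$. Put

$$Q(f)=\big(P(f_1u)\big)_+^2-P(f_1w),$$

and define $Q_n$ by replacing $P$ with $P_n$. This objective is smooth, with $r=1$.

Let $q=\sqrt{m/n}/100$. The distribution $P$ puts mass $q$ at $z=(1/n,1)$. It spreads the remaining mass uniformly over the points $(10^j,\pm1)$, $1\le j\le n^3$. We call each pair $(10^j,\pm1)$ a site.

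Let $E$ be the event that $z$ is a seed, that $z$ occurs at most $2qn$ times in the sample, and that no site is sampled twice. Since $qm\to\infty$, we have $\Pr(E)\to1$.

On $E$, both points of site $j$ belong to the cell of the seed with the largest first coordinate not exceeding $10^j$. So the partition is determined by the first coordinates of the sample, and every $f\in\mathcal G_n$ has

$$Q(f)=(q^2-q/n)f_1(z).$$

Since $-q/n\le Q^*\le0$, we get $A_n\le1/n$. For large $n$, any $f\in\mathcal G_n$ with $f(z)=1$ has $\Delta(f)\ge q^2/2$.

If $f(z)=2$, then $Q_n(f)\ge0$. If $f(z)=1$ and $P_n(f_1u)\le0$, then $Q_n(f)<0$ on $E$. It therefore suffices to find one $f\in\mathcal G_n$ of the second kind, for then every minimizer gives $z$ the label 1.

Let $n_j$ be the number of sample points other than $z$ in cell $j$, and let $S_j$ be the sum of their second coordinates. Index the cell containing $z$ by 0.

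Order the sample by first coordinate, breaking ties at random. By exchangeability, the ranks of the seeds form a uniform $m$-subset of $\{1,\dots,n\}$. On $E$, two points other than $z$ with ranks $i<i'$ share a cell only if none of the ranks $i+1,\dots,i'$ belongs to a seed. Thus

$$\mathbb E\Big[\mathbb 1_E\sum_jn_j^2\Big]\le n+2n\sum_{l\ge1}(1-m/n)^l\le2n^2/m .$$

With probability at least $3/4-o(1)$, the event $E$ holds and $\sum_jn_j^2\le8n^2/m$. In that case $\sum_jn_j\ge n/2$, and Hölder's inequality gives

$$\sum_j\sqrt{n_j}\ge\frac{(\sum_jn_j)^{3/2}}{(\sum_jn_j^2)^{1/2}}\ge\frac{\sqrt{mn}}8 .$$

Condition on first coordinates with these properties. The $S_j$ are then independent sums of $n_j$ random signs. Khintchine's inequality, $\mathbb E|S_j|\ge\sqrt{n_j/2}$, shows that $\sum_j(S_j)_-$ has mean at least $\sqrt{mn}/24$. Its variance is at most $n$, and $\mathbb ES_0^2\le n$.

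Let $f$ equal 1 on cell 0 and on every cell with $S_j<0$, and 2 elsewhere. Then

$$nP_n(f_1u)\le\frac{\sqrt{mn}}{50}+|S_0|-\sum_j(S_j)_- .$$

Since $m\to\infty$, Chebyshev's inequality shows that the right side is negative with conditional probability tending to one. This proves (a).

The same $f$ satisfies $|P_n(f_1u)-P(f_1u)|\ge q$. So uniform deviations over $\mathcal G_n$ can indeed be of order $\sqrt{m/n}$, as claimed in the introduction.

**(b)** Give the points $-1,0,1$ the masses $1/3+\tau$, $1/3$, $1/3-\tau$, where $\tau=n^{-1/2}$. With probability tending to one, all three points are seeds and their empirical masses are within $1/100$ of $1/3$. Then $\mathcal F_n=\mathcal F$ consists of the clusterings that join exactly two points, so $A_n=0$.

Joining masses $\alpha,\alpha'$ at distance $\delta$ costs $\delta^2\alpha\alpha'/(\alpha+\alpha')$. The optimum therefore joins 0 and 1. Joining $-1$ and 0 has excess $(1/2+o(1))\tau$. Every empirical minimizer makes the latter choice when $P_n(\{-1\})<P_n(\{1\})$. By the central limit theorem, the probability of this event has a positive limit. ∎

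### A.7 Proofs of Theorems 5, 6 and 7

*Smoothness.* The quantities $Pf_k$, vol, WS and cut are expectations of bounded kernels of order at most two. So is $W_k$ when $\mathcal X$ is bounded. Adding dummy arguments and symmetrizing combines the relevant ones into a single kernel $h$. Diagonal terms and normalizations change the U-statistic by $O(1/n)$, uniformly in the labeled sample.

For a sum of ratios, obtain $\Psi$ by multiplying by a smooth cutoff. The cutoff is compactly supported in the region where all denominators are positive, and equals 1 at all possible values of $T$ and $T_n$ whose denominators are at least $a$. This leaves $Q$ unchanged on $\mathcal F$ and $Q_n$ unchanged on $\mathcal F_n$. Since our theorems give $\mathcal F_n\subset\mathcal F$, their conclusions hold for the original objective.

Modularity is the expectation of the kernel

$$\mathbb 1_{k_1=k_2}\big(s(x_1,x_3)s(x_2,x_4)-s(x_1,x_2)\big).$$

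Its estimator averages this kernel over a set of index tuples that contains all tuples of distinct indices, and in which the others form a fraction $O(1/n)$. So it is smooth too. This proves Theorem 6, the bounded case of Theorem 5, and the first assertion and the implication $1\Rightarrow2$ in Theorem 7.

*Unbounded data in Theorem 5.* Let $W_{k,n}$ be the empirical version of $W_k$. If squared distances are truncated at $M$, this estimator becomes stable and Lemma 10 applies. The truncation error satisfies

$$(\|x-y\|^2-M)_+\le\varphi_M(x)+\varphi_M(y),\qquad \varphi_M(x):=(4\|x\|^2-M)_+ .$$

By the strong law of large numbers, almost surely

$$\limsup_n\max_{\mathcal G_n}|W_{k,n}-W_k|\le4P\varphi_M,$$

and the right side tends to zero as $M\to\infty$.

The function $\Phi$ involves only bounded kernels, so its treatment in Section A.4 is unchanged. In particular, the true and empirical denominators eventually exceed $a$ on $\mathcal F_n$. Hence $\max_{\mathcal F_n}|Q_n-Q|\to0$ almost surely. Integrability of $\|X-X'\|^2$ makes WSS continuous on $\mathcal F$. The argument around (10) now applies.

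*Necessity in Theorem 7.* The implication $2\Rightarrow3$ is clear. We prove $3\Rightarrow1$ by contraposition. In the setting of statement 3,

$$\mathrm{Mod}(f)=1+(2Pf_2-1)^2,\qquad Q^*=1.$$

If the two clusters contain $n_1$ and $n_2$ sample points, the estimator equals $2\sum_kn_k(n_k-1)/(n(n-1))$. So any clustering with $n_1=\lfloor n/2\rfloor$ minimizes it.

Suppose first that $m\le m_0$ along a subsequence. With probability at least $4^{-m_0}$, all seeds lie in $[0,1/4]$. Then one cell contains $[1/4,1]$, and $\Delta(f_n)\ge1/4$.

Suppose next that $m\ge\alpha n$ along a subsequence, for some $\alpha>0$. Call a cell *light* if it contains exactly one sample point and has length at most $1/(2n)$. The cell of $X_1$ is light if $X_1\in[1/4,3/4]$ and each of the two adjacent open intervals of length $1/(2n)$ contains exactly one sample point, which is a seed. For large $n$ this event has probability

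$$\frac12\cdot\frac{(m-1)(m-2)}{4n^2}\Big(1-\frac1n\Big)^{n-3}\ge\frac{\alpha^2}{30}.$$

Put $\theta=\alpha^3/90$. The number of light cells is at most $n$ and has mean at least $3\theta n$. So it is at least $2\theta n$ with probability at least $\theta$. We work on this event.

Let $M$ be the largest number of sample points in a cell. The cells are intervals whose maximal length tends to zero. By the Glivenko–Cantelli theorem, $M=o(n)$ almost surely.

Put $b=\lceil\theta n\rceil$ light cells into cluster 1. Their total length is some $\lambda\le b/(2n)$. Set aside $M$ further light cells as a reserve. Order the remaining cells by increasing length per sample point. Add to cluster 1 the longest initial segment that contains at most $\lfloor n/2\rfloor-b$ points. By the ordering, the length of this segment is at most

$$(1-\lambda)\frac{n/2-b}{n-b-M}.$$

Cluster 1 now falls short of $\lfloor n/2\rfloor$ points by less than $M$. Fill the gap with reserve cells, whose total length is $o(1)$, and put all other cells into cluster 2.

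The result $f_n$ is an exact empirical minimizer, and

$$P(f_n=2)\ge\frac{1-\theta/2}{2(1-\theta)}-o(1)\ge\frac12+\frac\theta4-o(1).$$

Thus $\Delta(f_n)\ge\theta^2/5$ with probability at least $\theta-o(1)$ along the subsequence. In both cases statement 3 fails. ∎
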